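\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,upgreek,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand\XX{\mathcal{X}}
\newcommand\WW{\mathcal{W}}
\newcommand\Real{\mathbb{R}}
\newcommand\Vep{\varepsilon}
\newcommand\VDP{$\Vep$-\textit{DP}}
\newcommand\Loss[3]{\textsf{\small\$}(#1,#2,#3)}
\newcommand\Thm[1]{Thm.~\ref{#1}}
\newcommand\Lem[1]{Lem.~\ref{#1}}
\newcommand\Cor[1]{Cor.~\ref{#1}}
\newcommand\Sec[1]{\S\ref{#1}}

\begin{document}
\title{The Laplace Mechanism has optimal utility\\ for all tail-supermodular loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $\Vep$-differentially private mechanisms on the unit interval, the Laplace mechanism minimises expected loss for every prior, provided the loss function is Lipschitz and grows with the distance between guess and truth [Fernandes et al.\ \cite{FMM}].

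We replace both conditions by a single inequality, \emph{tail-supermodularity}. It is sufficient for optimality on any closed interval, bounded or not. With finitely many guesses it is also necessary, at each fixed $\Vep$. With arbitrary guesses it holds just when optimality survives monotone transformations of the query. It follows that the Lipschitz condition can be dropped, as asked in \cite{FMM}, and that the Laplace mechanism is optimal, for every prior, for mutual information, guessing entropy and guessing in $k$ tries.

Outside this class we determine the worst ratio between the Laplace loss and the optimal loss on the unit interval: it is exactly $\sqrt{2/(1+e^{-\Vep})}$ for $\Vep\le\ln 3$, and we give its asymptotics for large $\Vep$.
\end{abstract}

\section{Introduction}
\subsection{The known optimality results, and how we extend them}

A differentially private mechanism publishes one perturbed answer to a query. That answer is then read by many observers, each with her own prior knowledge and her own loss function. The mechanism is \emph{universally optimal} for a loss function if no observer who has that loss function, whatever her prior, would be better served by another mechanism with the same privacy.

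For counting queries, Ghosh et al.\ \cite{GRS} proved that the Geometric mechanism is universally optimal for the ``legal'' loss functions, those that grow with the distance between guess and truth. Schmutte and Yoder \cite{SY} extended this to monotone decision problems, in which the guesses are ordered and larger query results favour larger guesses. For continuous queries, Fernandes, McIver and Morgan \cite{FMM} proved that the truncated Laplace mechanism on $[0,1]$ is universally optimal for loss functions that are both legal and Lipschitz. They left open whether the Lipschitz condition is needed.

All of these are sufficient conditions, and all place the guesses on a line. Many observers do not fit that pattern: one reports a whole probability distribution, another a short-list of candidates, a third an order in which to search. We show that the Laplace mechanism is optimal for many such observers, though not for all. For example, it is optimal for a forecaster judged by the logarithmic score, but not for one judged by the Brier score.

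\textsc{in summary}: What matters is how the observer's least expected loss changes when the two tails of her belief are reweighted. \textbf{We give an inequality on those changes that implies universal optimality of the Laplace mechanism, and we prove a converse.} We also measure what is lost when the inequality fails.

\section{Differential privacy, expected loss\\ and universal optimality}

\subsection{Differential privacy}
Raw query results lie in a closed interval $\XX\subseteq\Real$ with more than one point, possibly unbounded. A mechanism $K$ is a Markov kernel from $\XX$ to any measurable space of outputs. As in \cite{Chatzi,FMM}, it is \VDP\ when
\[
 K(x)(S)\le e^{\Vep|x-x'|}\,K(x')(S)
\]
for all $x,x'$ in $\XX$ and all measurable $S$. For $q\colon\XX\to\XX$, the mechanism $K{\circ}q$ runs $K$ on $q(x)$.

\subsection{Priors; loss functions; remapping}
A prior $\pi$ is any Borel probability measure on $\XX$. Our comparisons are unaffected by scaling, so we do not always normalise it. A loss function is any $\ell\colon\WW\times\XX\to[0,\infty)$ that is Borel in $x$, where $\WW$ is a non-empty set of guesses. It is \emph{legal} if $\ell(w,x)=m(|\theta(w)-x|,x)$ for some real-valued $\theta$ and some $m$ non-decreasing in its first argument.

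The \emph{uncertainty} of a finite measure $\sigma$ on $\XX$ is
\[
 Y(\sigma):=\inf_{w}\int\ell(w,x)\,\sigma(dx)\ \in[0,\infty].
\]
It is monotone, concave and positively homogeneous in $\sigma$.

A \emph{remap} $R$ is a measurable function from outputs to a countable subset of $\WW$. The expected loss of a rational observer is
\[
 \Loss{\pi}{K}{\ell}:=\inf_R\sum_w\int f_w(x)\,\ell(w,x)\,\pi(dx),
\]
where $f_w(x):=K(x)(R^{-1}(w))$. If $K$ is \VDP, then
\begin{equation}\label{eFam}
 \sum_w f_w=1,\qquad f_w(x)\le e^{\Vep|x-x'|}f_w(x').
\end{equation}

If $K(x)$ has density $k(x,y)$ with respect to a $\sigma$-finite measure $\omega$, this is the quantity used in \cite{FMM}:
\begin{equation}\label{eLoss}
 \Loss{\pi}{K}{\ell}=\int Y\big(k(\cdot,y)\,\pi\big)\,\omega(dy).
\end{equation}
The proviso, there as here, is that one countable set of guesses should give the infimum for all $y$. One then remaps each $y$ to the first guess that is optimal within a small integrable tolerance. Whenever we use (\ref{eLoss}), the function $\ln k(x,y)$ is piecewise continuous in $y$, uniformly in $x$. Minimising sequences for countably many $y$ then supply such a set.

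\subsection{The truncated Laplace mechanism}
The mechanism $L$ adds noise with density $\frac\Vep2e^{-\Vep|t|}$ to its input, and moves any result outside $\XX$ to the nearest endpoint. It is \VDP.

Replacing $\XX$ by $\Vep\XX$ turns $\Vep$ into $1$, and \emph{we do so in all proofs}. Then
\[
 L(x)(dy)=\tfrac12e^{-|x-y|}\,\omega(dy),
\]
where $\omega$ is Lebesgue measure on $\XX$ plus a unit atom at each finite endpoint.

\subsection{Tail-supermodular loss functions}
Cut $\XX$ into three consecutive intervals, any of which may be empty. We call the restrictions $(\lambda,\mu,\rho)$ of a finite measure to the left, middle and right intervals a \emph{triple}.

\begin{definition}\label{dTS}(tail-supermodularity)
The loss function $\ell$ is \emph{tail-supermodular} if, for every triple and every $a>1$,
\begin{multline}\label{eT}
 Y(a\lambda+\mu+a\rho)+Y(\lambda+\mu+\rho)\\
 \ge\ Y(a\lambda+\mu+\rho)+Y(\lambda+\mu+a\rho).
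\end{multline}
\end{definition}

Informally, evidence about ``left or right'' is worth at least as much as the corresponding evidence about ``middle or outside''. The definition uses only the order of $\XX$, and not its metric or $\Vep$.

By monotonicity and homogeneity, $Y(a\lambda+\mu+b\rho)$ is either infinite for all $a,b>0$, in which case (\ref{eT}) holds, or it is finite and continuous in $a,b>0$.

\subsection{Our results --- exact and approximate optimality}

\begin{theorem}\label{tMain}\textbf{(when Laplace is optimal)}
Fix $\XX$ and $\Vep>0$, and consider these properties of a loss function $\ell$.
\begin{enumerate}[(i)]
\item $\ell$ is tail-supermodular.
\item $\Loss{\pi}{L{\circ}q}{\ell}\le\Loss{\pi}{K{\circ}q}{\ell}$ for every prior $\pi$, every \VDP\ mechanism $K$ and every non-decreasing $q\colon\XX\to\XX$.
\item $\Loss{\pi}{L}{\ell}\le\Loss{\pi}{K}{\ell}$ for every prior $\pi$ and every \VDP\ mechanism $K$; that is, $L$ is universally optimal for $\ell$.
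\end{enumerate}
Then (i) and (ii) are equivalent, and they imply (iii). If $\WW$ is finite, all three are equivalent.
\end{theorem}

Every legal loss function satisfies (i), as we show in \Cor{cSC}, so \Thm{tMain} contains the main theorem of \cite{FMM}. For finite $\WW$ it also shows that universal optimality at one $\Vep$ implies universal optimality at every $\Vep$.

To cover the remaining loss functions, take $\XX=[0,1]$. Let $C(\Vep)$ be the least constant $c$ such that $\Loss{\pi}{L}{\ell}\le c\cdot\Loss{\pi}{K}{\ell}$ for all $\pi$, all \VDP\ mechanisms $K$ and \emph{all} $\ell$.

\begin{theorem}\label{tRatio}\textbf{(the cost when it is not)}
For $\Vep\le\ln3$,
\[
 C(\Vep)=\sqrt{2/(1+e^{-\Vep})}\,.
\]
Moreover $C(\Vep)<2$ for every $\Vep$, and as $\Vep\to\infty$,
\[
 C(\Vep)=2-\big(4\uppi^2+o(1)\big)\Big(\frac{\ln\Vep}{\Vep}\Big)^2 .
\]
\end{theorem}
(The upright $\uppi$ is the number, not a prior.) At $\Vep=1$, for instance, no observer's loss exceeds her optimum by more than $21\%$.

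\section{An outline of the proofs}
\begin{enumerate}[(a)]
\item (\Sec{sGeo}) On a finite grid, take the linear function that agrees with $Y$ on the columns of the Geometric mechanism. Repeated use of (\ref{eT}) shows that it lies below $Y$ on every private column.
\item (\Sec{sLap}) We round the mechanism's input to a grid, leaving the loss function as it is. The resulting errors are multiplicative, so no continuity of $\ell$ is required.
\item (\Sec{sRefl}) Conversely, suppose (\ref{eT}) fails and the mechanism sees $\mu$ as a single point. Reflecting some Laplace outputs about that point gives a strictly better mechanism.
\item (\Sec{sFin}) For finite $\WW$, any failure of (\ref{eT}) leads to one in which $\mu$ is a single atom.
\item (\Sec{sMain}) We assemble \Thm{tMain} and apply it.
\item (\Sec{sRatio}) For \Thm{tRatio} we replace the columns of an arbitrary mechanism by mixtures of Laplace columns that are not much larger.
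\end{enumerate}

\section{Tail-supermodularity\\ and the Geometric mechanism}\label{sGeo}
Fix $n\ge1$ and $0<\alpha<1$. A \emph{private column} is a non-negative vector $f=(f_0,\dots,f_n)$ with $\alpha f_{i-1}\le f_i\le f_{i-1}/\alpha$ for $1\le i\le n$. The \emph{peak} at $j$ is the private column $p^j$ with $p^j_i:=\alpha^{|i-j|}$.

The truncated Geometric mechanism has columns $\gamma_jp^j$, where
\[
 \gamma_0=\gamma_n=\frac1{1+\alpha},\qquad
 \gamma_j=\frac{1-\alpha}{1+\alpha}\quad(0<j<n).
\]
These columns sum to the all-ones vector $\mathbf 1$.

\begin{lemma}\label{lGeo}
Let $\ell$ be tail-supermodular. Let $\sigma_0,\dots,\sigma_n$ be the restrictions of a finite measure $\sigma$ to consecutive, possibly empty, intervals partitioning $\XX$, and suppose $Y(\sigma)<\infty$. Put $\Phi(f):=Y(\sum_if_i\sigma_i)$. Then any countable family of private columns $f^w$ with sum $\mathbf 1$ satisfies
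\[
 \sum_w\Phi(f^w)\ \ge\ \sum_{j=0}^n\gamma_j\Phi(p^j).
\]
\end{lemma}
\begin{IEEEproof}
The peaks form a basis, since their matrix has determinant $(1-\alpha^2)^n$. Let $\Lambda$ be the linear function that agrees with $\Phi$ on them, and put $Z:=\Phi-\Lambda$. It is enough to show $Z\ge0$ on private columns, for then
\[
 \sum_w\Phi(f^w)\ge\Lambda(\mathbf 1)=\sum_j\gamma_j\Phi(p^j).
\]
The function $Z$ is concave and homogeneous, and it vanishes on multiples of peaks. It also inherits (\ref{eT}), because a linear function contributes equally to the two sides.

Say that a positive $f$ \emph{ascends} at $i$ if $f_i=f_{i-1}/\alpha$, and \emph{descends} at $i$ if $f_i=\alpha f_{i-1}$. Call it a \emph{zigzag} if it does one or the other at every $i$. Rescaling $f_i,\dots,f_n$ together changes only the $i$-th ratio. Treating the ratios one at a time, we can therefore write any non-zero private column as a convex combination of zigzags. By concavity we need consider only zigzags, and we use induction on their number of ascents.

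A zigzag with no ascents is a multiple of $p^0$. Otherwise let $j$ be the last ascent of $f$, and let $T$ be the operation that multiplies coordinates $j,\dots,n$ by $\alpha^2$. It turns that ascent into a descent, so $Z(Tf)\ge0$ by induction.

Suppose $f$ descends at some $i<j$. Multiplying coordinates $0,\dots,i{-}1$ by $\alpha^2$ gives a zigzag $f'$ that ascends at $i$ and has the same ratios elsewhere. Apply (\ref{eT}) to $Tf'$, with $a=\alpha^{-2}$ and with middle part $i,\dots,j{-}1$. This gives
\[
 Z(f)-Z(Tf)\ \ge\ Z(f')-Z(Tf').
\]
Repeat until no descent before $j$ remains. The resulting $f^*$ is a multiple of $p^j$, and $Tf^*$ is a multiple of $p^{j-1}$. Hence $Z(f)-Z(Tf)\ge Z(f^*)-Z(Tf^*)=0$, and so $Z(f)\ge0$.
\end{IEEEproof}

In particular, for counting queries the Geometric mechanism is optimal among oblivious mechanisms for every prior and every tail-supermodular loss function.

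\section{From the Geometric\\ to the Laplace mechanism}\label{sLap}

\begin{lemma}\label{lSuff}
In \Thm{tMain}, property (i) implies (ii).
\end{lemma}
\begin{IEEEproof}
Put $h(y):=Y(\frac12e^{-|q(\cdot)-y|}\pi)$, so that $\Loss{\pi}{L{\circ}q}{\ell}=\int h\,d\omega$. Note that $h(y)\le e^{|y-y'|}h(y')$, so $h$ is continuous if it is finite anywhere. Fix a remap of $K$, with $f_w$ as in (\ref{eFam}), and let
\[
 S:=\sum_w\int f_w(q(x))\,\ell(w,x)\,\pi(dx).
\]
We must show $S\ge\int h\,d\omega$, and may assume $S<\infty$.

Take $s<t$ in $\XX$ and the grid $z_j:=s+j\delta$ for $0\le j\le n$, where $\delta:=(t-s)/n$. Let $z(x)$ be the grid point nearest to $q(x)$, breaking ties to the left. Since $z(\cdot)$ is non-decreasing, its level sets are consecutive intervals. We use those intervals in \Lem{lGeo}, with
\[
 \alpha:=e^{-\delta},\quad \sigma:=e^{-|q(\cdot)-z(\cdot)|}\pi,\quad f^w_i:=f_w(z_i).
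\]
By (\ref{eFam}) the $f^w$ are private columns with sum $\mathbf1$, and $f_w(q(\cdot))\,\pi\ge f_w(z(\cdot))\,\sigma$. Thus $S\ge\sum_w\Phi(f^w)$. In particular $Y(\sigma)<\infty$, and the lemma gives $S\ge\sum_j\gamma_j\Phi(p^j)$.

Next, for all $x$ and $j$ we have
\[
 |q(x)-z(x)|+|z(x)-z_j|\le|q(x)-z_j|+\delta .
\]
If $q(x)\in[s,t]$, this follows from $|q(x)-z(x)|\le\delta/2$. Otherwise it holds because $z(x)$ lies between $q(x)$ and $z_j$. Therefore $\Phi(p^j)\ge2e^{-\delta}h(z_j)$, and
\[
 S\ \ge\ e^{-\delta}\sum_{j=0}^n2\gamma_j\,h(z_j).
\]
As $n\to\infty$, the two end weights $2\gamma_j$ tend to $1$, while the others equal $2\tanh(\delta/2)\sim\delta$. So
\[
 S\ge h(s)+\int_s^th(y)\,dy+h(t).
\]
Finally take $s,t$ to be the endpoints of $\XX$ where these are finite, and let them tend to $\mp\infty$ otherwise.
\end{IEEEproof}

\section{Improving on the Laplace mechanism}

\subsection{Reflecting outputs}\label{sRefl}

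\begin{lemma}\label{lRefl}
Suppose (\ref{eT}) fails for the triple $(\lambda,\mu,\rho)$. Let $q\colon\XX\to\XX$ be non-decreasing and essentially bounded for $\lambda+\mu+\rho$. Suppose that for some $z$ and $d>0$ we have
\[
 q\le z-d,\qquad q=z,\qquad q\ge z+d
\]
almost everywhere for $\lambda,\mu,\rho$ respectively. Then $\Loss{\pi}{K{\circ}q}{\ell}<\Loss{\pi}{L{\circ}q}{\ell}$ for some prior $\pi$ and \VDP\ mechanism $K$.
\end{lemma}
\begin{IEEEproof}
Since (\ref{eT}) fails, its terms are finite and $\lambda,\rho\ne0$. In particular $[z-d,z+d]\subseteq\XX$.

The difference between the two sides of (\ref{eT}) telescopes into $k^2$ differences of the same form. They have parameter $a^{1/k}$ and triples $(a^{i/k}\lambda,\mu,a^{j/k}\rho)$, for $0\le i,j<k$. One of them is negative, so by taking $k$ large we may assume $a<e^{2d}$. By continuity, (\ref{eT}) then fails with $a=e^{2t}$ for all $t$ in some non-trivial interval $J\subseteq(0,d)$.

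Let $K$ draw $y$ from $L(x)$, and replace it by $2z-y$ if both $x>z$ and $|y-z|\in J$. For $t\in J$, the densities of $K(x)$ at $z-t$ and at $z+t$ are respectively
\[
 \tfrac12e^{-|\,|x-z|-t\,|}\quad\text{and}\quad\tfrac12e^{-|x-z|-t}.
\]
At other outputs the density is that of $L(x)$. In every case its logarithm is 1-Lipschitz in $x$, so $K$ is private.

Take $\pi:=e^{|q(\cdot)-z|}(\lambda+\mu+\rho)$. This is a finite measure with $Y(\pi)<\infty$, so both expected losses are finite. Apart from a common factor $\frac12e^{-t}$, the arguments of $Y$ in (\ref{eLoss}) are
\[
\begin{array}{c|cc}
 & y=z-t & y=z+t\\ \hline
 L{\circ}q & e^{2t}\lambda+\mu+\rho & \lambda+\mu+e^{2t}\rho\\
 K{\circ}q & e^{2t}\lambda+\mu+e^{2t}\rho & \lambda+\mu+\rho\,.
\end{array}
\]
For each $t\in J$ the second row has strictly smaller total uncertainty than the first. Integrating over $J$ gives the result.
\end{IEEEproof}

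\subsection{Finitely many guesses}\label{sFin}
To use \Lem{lRefl} with $q$ the identity, we must shrink the middle of the triple to one point.

\begin{lemma}\label{lFin}
If $\WW$ is finite and $\ell$ is not tail-supermodular, then (\ref{eT}) fails for a finitely supported triple in which $\mu$ is a single atom.
\end{lemma}
\begin{IEEEproof}
\emph{Finite support.} Start from any failure of (\ref{eT}). Replace each non-zero member of the triple by the empirical measure of a large independent sample from it, scaled to the same mass. By the strong law of large numbers, the finitely many integrals of the $\ell(w,\cdot)$ converge almost surely in $[0,\infty]$. So (\ref{eT}) fails for a triple supported on some points $x_1<\dots<x_N$.

Regard measures on those points, and the functions $\ell(w,\cdot)$, as vectors in $\Real^N$. Then $Y(p)=\min_{u\in V}u\cdot p$, where $V$ is the set of extreme points of the convex hull of the loss vectors. Two members of $V$ tie on a hyperplane. No three members are collinear, so any three tie only on a subspace of codimension two.

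\emph{General position.} For a positive vector $\sigma=\lambda+\mu+\rho$, write $\sigma[c,b]:=c\lambda+\mu+b\rho$. Call $\sigma$ \emph{exceptional} if two members of $V$ tie at $\sigma$ or at $\sigma[a,1]$, or if three tie at some $\sigma[c,1]$ with $c>0$. The exceptional vectors form a null set, as they lie in finitely many smooth images of $(N{-}1)$-dimensional sets. Failure of (\ref{eT}) is an open condition. By Fubini's theorem we may therefore perturb $\sigma$ so that (\ref{eT}) still fails and $\sigma[1,b]$ is unexceptional for almost all $b>0$.

\emph{A tie between two guesses.} Write $u(c,b)$ for the minimiser in $V$ at $\sigma[c,b]$, where it is unique. There $\partial_bY(\sigma[c,b])=u(c,b)\cdot\rho$, so the failure of (\ref{eT}) says that
\[
 \int_1^a\big(u(a,b)-u(1,b)\big)\cdot\rho\ db<0.
\]
Fix $b$ such that the integrand is negative and $\sigma[1,b]$ is unexceptional. As $c$ increases from $1$ to $a$, the minimiser changes finitely often, each time at a point with exactly two minimisers. At one such point $p=\sigma[c,b]$ it changes from $v$ to $u$, where $\Delta:=u-v$ satisfies $\Delta\cdot\rho<0$. Also $\Delta\cdot\lambda<0$, because $u$ takes over as $c$ increases, and $\Delta\cdot p=0$.

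Consider the partial sums $D_s:=\sum_{i\le s}\Delta_ip_i$. At the end of the left part the sum is $c\,\Delta\cdot\lambda<0$. At the end of the middle part it is $-b\,\Delta\cdot\rho>0$. Hence $D_{s-1}\le0<D_s$ for some index $s$ in the middle part. Now increase $c$ and decrease $b$ slightly, keeping $\Delta\cdot p=0$. This lowers both sums slightly, so that $D_{s-1}<0<D_s$, and $u,v$ remain the only minimisers.

\emph{The new triple.} Let $\lambda',\mu',\rho'$ be the parts of $p$ before, at and after $x_s$. Both $A:=\Delta\cdot\lambda'$ and $B:=\Delta\cdot\rho'$ are negative. For $p'$ near $p$,
\[
 Y(p')=\tfrac12(u+v)\cdot p'-\tfrac12|\Delta\cdot p'|.
\]
For small $\eta>0$, use the triple $((1{-}\eta)\lambda',\mu',(1{-}\eta)\rho')$ and the parameter $(1{+}\eta)/(1{-}\eta)$ in (\ref{eT}). The left side minus the right side is $\eta\,(|A-B|-|A+B|)$, which is negative.
\end{IEEEproof}

\section{Universal optimality characterised}\label{sMain}

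\begin{IEEEproof}[Proof of \Thm{tMain}]
\Lem{lSuff} gives (i)$\Rightarrow$(ii), and (iii) is the case of (ii) in which $q$ is the identity.

Suppose (i) fails. Choose $z$ and $d>0$ with $z\pm d\in\XX$, and let $q$ take the values $z-d$, $z$, $z+d$ on the three intervals of a failing triple. By \Lem{lRefl}, property (ii) fails. If $\WW$ is finite, apply \Lem{lRefl} instead to the triple from \Lem{lFin}, with $q$ the identity and $z$ the middle atom. This shows that (iii) fails.
\end{IEEEproof}

\subsection{Legal and single-crossing loss functions}
Call $\ell$ \emph{single-crossing} if no difference $\ell(u,\cdot)-\ell(v,\cdot)$ has the strict signs $-,+,-$ at three increasing points. No order on $\WW$ is assumed.

A legal loss function is single-crossing. Indeed, if $\theta(u)\le\theta(v)$, the difference is non-positive to the left of their midpoint and non-negative to its right.

\begin{corollary}\label{cSC}
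Every single-crossing $\ell$ is tail-supermodular. In particular $L$ is universally optimal for every legal loss function, continuous or not. Conversely, if $L$ is universally optimal for every restriction of $\ell$ to two guesses, then $\ell$ is single-crossing.
\end{corollary}
\begin{IEEEproof}
Assume the terms of (\ref{eT}) are finite. Restrict $\WW$ to two guesses that are nearly optimal for the two terms on the left. This raises the left side by arbitrarily little and cannot lower the right side. So we may assume $\WW=\{u,v\}$, with all integrals finite.

If one guess is optimal for both terms on the left, using it for both terms on the right proves (\ref{eT}). Otherwise let $u$ be strictly better for the first term and $v$ for the second. Write $\Delta_\lambda,\Delta_\mu,\Delta_\rho$ for the three integrals of $\ell(u,\cdot)-\ell(v,\cdot)$. Their sum is positive, so by single-crossing $\Delta_\lambda$ and $\Delta_\rho$ are not both negative. By symmetry suppose $\Delta_\rho\ge0$. Using $u$ for $a\lambda+\mu+\rho$ and $v$ for $\lambda+\mu+a\rho$ costs the left side of (\ref{eT}) minus $(a-1)\Delta_\rho$. This proves (\ref{eT}).

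For the converse, suppose a difference has signs $-,+,-$. Weight the three points so that the two guesses tie. The last step in the proof of \Lem{lFin} shows that (\ref{eT}) fails for those two guesses, and \Thm{tMain} applies.
\end{IEEEproof}

The $N$-step versions of legal loss functions considered in \cite{FMM} are single-crossing too, so $L$ is optimal for them. The stepped Geometric mechanism that does better there is private only on the grid, and so is not a competitor here.

\subsection{Entropies and short-lists}
Partition $\XX$ into $n$ consecutive non-empty intervals, which we call \emph{cells}. If $\ell(w,x)$ depends on $x$ only through its cell $i$, then $Y(\sigma)=H(p)$ for some function $H$ of the vector $p$ of cell masses. Recall that $H$ is \emph{supermodular} if
\[
 H(p\vee p')+H(p\wedge p')\ge H(p)+H(p')
\]
for the coordinatewise maximum and minimum.

\begin{lemma}\label{lCell}
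If $H$ is supermodular, then $\ell$ is tail-supermodular.
\end{lemma}
\begin{IEEEproof}
The function $H$ is upper semicontinuous, as an infimum of linear functions. It is lower semicontinuous by monotonicity and homogeneity. So we may assume that every cell has positive mass.

We may also assume that $H$ is smooth on the open orthant. To see this, average $H(\xi_1p_1,\dots,\xi_np_n)$ against a smooth density for $\xi$ supported near $\mathbf1$. That preserves homogeneity and supermodularity, and (\ref{eT}) passes to the limit.

Let $p$ be the cell masses of $a\lambda+\mu+b\rho$, and let $Q$ be the Hessian of $H$ at $p$. Its off-diagonal entries are non-negative, and homogeneity gives $Qp=0$. Write $p=p_{\le s}+p_{>s}$ for the splitting after coordinate $s$. Then
\[
 Q(p_{\le s},p_{>t})=Q(p_{>s},p_{\le t})\ge0\qquad(0\le s,t\le n).
\]
The equality follows from $Qp=0$. The inequality holds because one of the two expressions involves only off-diagonal entries.

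The cell masses of $a\lambda$ are a convex combination of the vectors $p_{\le s}$, and those of $b\rho$ are a convex combination of the $p_{>t}$. Hence $\partial_a\partial_bY(a\lambda+\mu+b\rho)\ge0$, and integration gives (\ref{eT}).
\end{IEEEproof}

\begin{corollary}\label{cEnt}
For every prior and every partition into cells, $L$ minimises each of the following over all \VDP\ mechanisms:
\begin{enumerate}[(a)]
\item the conditional Shannon entropy of the cell;
\item its Arimoto--R\'enyi conditional entropy of any order $\beta>0$, $\beta\ne1$;
\item the expected number of guesses needed to find it;
\item the probability of missing it in $k$ tries.
\end{enumerate}
Moreover, for every prior, $L$ maximises the mutual information between input and output.
\end{corollary}
\begin{IEEEproof}
Write $|p|:=\sum_ip_i$. In (a) and (b), a guess is a positive probability vector $w$.

(a) The loss $-\ln w_i$ gives $H(p)=-\sum_ip_i\ln(p_i/|p|)$. Its off-diagonal second derivatives are $1/|p|$.

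(b) For $\beta>1$ the loss $1-w_i^{1-1/\beta}$ gives $H(p)=|p|-\|p\|_\beta$. For $\beta<1$ the loss $w_i^{1-1/\beta}$ gives $H(p)=\|p\|_\beta$. These follow from H\"older's inequality and its reverse (cf.\ \cite{Liao}). In both cases the entropy is an increasing function of the expected loss, and the off-diagonal second derivatives are $|\beta-1|\,\|p\|_\beta^{1-2\beta}(p_ip_j)^{\beta-1}$.

(c) A guess is an ordering of the cells, and the loss is the position of the true cell. Then $H(p)=\sum_{i\le j}\min(p_i,p_j)$, and each term is supermodular.

(d) A guess is a set of at most $k$ cells, and
\[
 H(p)=|p|-\int_0^\infty\min\big(k,\#\{i:p_i>t\}\big)\,dt.
\]
The integrand is submodular in $p$, being a concave function of a cardinality.

So \Lem{lCell} and \Thm{tMain} apply in each case. For the last claim, take successively finer partitions into cells that generate the Borel sets. The mutual information between cell and output converges to that between input and output \cite{Gray}, and by (a) it is greatest for $L$ at every stage.
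\end{IEEEproof}

These loss functions need not be single-crossing. In (d), for example, compare the guesses $\{1,4\}$ and $\{2,3\}$.

\subsection{Squared error for functions of the query}

\begin{corollary}\label{cQuad}
Let $\phi\colon\XX\to\Real^k$ be bounded and Borel, and let $\ell(w,x):=\|w-\phi(x)\|^2$ for $w\in\Real^k$. Then $L$ is universally optimal for $\ell$ just when, for all $x_1<x_2<x_3$,
\begin{equation}\label{eAngle}
 \big\langle\phi(x_1)-\phi(x_2),\ \phi(x_3)-\phi(x_2)\big\rangle\le0.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Assume $\lambda,\rho\ne0$, as otherwise (\ref{eT}) is an equality. Put $\sigma:=a\lambda+\mu+b\rho$. Write $|\sigma|$ for its mass and $m_\sigma$ for the mean of $\phi$ under it. Differentiating $Y(\sigma)=\int\|\phi\|^2d\sigma-\|\int\phi\,d\sigma\|^2/|\sigma|$ gives
\[
 \partial_a\partial_bY(\sigma)=-\frac{2|\lambda||\rho|}{|\sigma|}\,\langle m_\lambda-m_\sigma,\ m_\rho-m_\sigma\rangle .
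\]
Suppose (\ref{eAngle}) holds, and average it over $x_1$ and $x_3$. For $x_2$ in the middle interval, $\phi(x_2)$ then lies in the ball with diameter $[m_\lambda,m_\rho]$. By convexity so does $m_\sigma$, and the derivative is non-negative. This gives (\ref{eT}).

If (\ref{eAngle}) fails, put unit atoms at $x_1,x_3$ and a very heavy atom at $x_2$. The derivative is then negative near $a=b=1$, and \Lem{lRefl} applies with $q$ the identity.
\end{IEEEproof}

The Brier score takes $\phi$ to be the $i$-th unit vector on cell $i$. With three or more cells it violates (\ref{eAngle}), so $L$ is not universally optimal for it at any $\Vep$.

\section{Approximate optimality\\ for the remaining loss functions}\label{sRatio}
We now prove \Thm{tRatio}. After scaling and translation, $\XX=[-r,r]$ with $r:=\Vep/2$.

\subsection{Mixtures of Laplace columns}
For a measure $\nu$ on $\XX$ put
\[
 U\nu(y):=\tfrac12\int e^{-|x-y|}\,\nu(dx).
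\]
Then $U\omega=1$ on $\XX$, and $\int U\nu\,d\nu'=\int U\nu'\,d\nu$. For finite $\nu$ we call the function $U\nu$ on $\XX$ a \emph{potential}.

\begin{lemma}\label{lPot}
The functions $Ae^y+Be^{-y}$ with $A,B\ge0$ are potentials. So is the infimum of any non-empty family of potentials.
\end{lemma}
\begin{IEEEproof}
Put $s:=e^{2y}$, ranging over $[s_0,s_1]$, and represent a function $g$ by $\Psi(s):=e^yg(y)$. Since $e^ye^{-|x-y|}=e^{-x}\min(s,e^{2x})$, the potentials correspond to the functions $\int\min(s,t)\,\kappa(dt)$ with $\kappa$ a finite measure on $[s_0,s_1]$.

These are exactly the non-negative, concave, non-decreasing $\Psi$ for which $\Psi(s)/s$ is non-increasing. Indeed, given such a $\Psi$, take $\kappa$ to be $-\Psi''$ in the interior, with atoms $\Psi'(s_1)$ at $s_1$ and $\Psi(s_0)/s_0-\Psi'(s_0)$ at $s_0$, using one-sided derivatives. The four properties hold for $As+B$ and are preserved by infima.
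\end{IEEEproof}

\begin{lemma}\label{lCert}
Suppose that for each $x\in\XX$ there is a potential $E_x$ with $E_x(x)\le c$, and that
\begin{equation}\label{eCert}
 E_x(y)\,E_{x'}(y)\ge e^{x'-x}
\end{equation}
for all $x\le x'$ and $y$ in $\XX$. Then $C(\Vep)\le c$.
\end{lemma}
\begin{IEEEproof}
Let the $f_w$ be as in (\ref{eFam}), and put $g_w:=\inf_xf_w(x)E_x$. Then $g_w\le cf_w$, and by \Lem{lPot} we can write $g_w=U\kappa_w$.

Fix $y$. By (\ref{eCert}), the intervals with centre $x$ and radius $\ln E_x(y)$ are non-empty and meet pairwise. They therefore have a common point $z$, which we may take in $\XX$ because their centres lie there. So
\[
 g_w(y)\ge\inf_xf_w(x)e^{|x-z|}\ge f_w(z)
\]
for every $w$. It follows that $\sum_wg_w\ge1$.

Put $\nu_w:=\ell(w,\cdot)\,\pi$. If every $\nu_w$ is infinite, then every private mechanism has infinite loss. Otherwise $\inf_{w\in\WW}U\nu_w$ is a potential $U\nu$, and
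\begin{align*}
 \Loss{\pi}{L}{\ell}&=\int U\nu\,d\omega=\nu(\XX)\le\sum_w\int g_w\,d\nu\\
 &=\sum_w\int U\nu\,d\kappa_w\le\sum_w\int U\nu_w\,d\kappa_w\\
 &=\sum_w\int g_w\,d\nu_w\le c\sum_w\int f_w\,d\nu_w .
\end{align*}
Now take the infimum over remaps.
\end{IEEEproof}

For the lower bounds, let $F$ be the distribution function of the density $\frac12e^{-|t|}$. Both $\ln F$ and $\ln(1-F)$ are 1-Lipschitz. So for any 1-Lipschitz $\psi$, the mechanism with two outputs of probabilities $F(\psi(x))$ and $1-F(\psi(x))$ is private.

\subsection{The exact ratio for $\Vep\le\ln3$}
Put $T:=\tanh r$ and $c:=\sqrt{1+T}=\sqrt{2/(1+e^{-\Vep})}$. The condition $\Vep\le\ln3$ says that $T\le\frac12$.

\emph{Upper bound.} Write $\xi:=\tanh x$ and $\eta:=\tanh y$, both in $[-T,T]$. Define
\begin{align*}
 J_\xi(\eta)&:=(1+|\xi|)\big(1-|\xi|+\xi(\xi-\eta)/T\big),\\
 E_x(y)&:=c\,\cosh x\,\cosh y\;J_\xi(\eta).
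\end{align*}
Then $E_x(x)=c$. Since $J_\xi$ is affine with $J_\xi(\pm1)\ge0$, the function $E_x$ is a potential by \Lem{lPot}.

Let $P:=1-(T-\eta)^2/(4T)$ and $Q:=1-(T+\eta)^2/(4T)$, both in $(0,1]$. We claim that
\[
 J_\xi(\eta)\ge(1-\xi)P\quad\text{and}\quad J_\xi(\eta)\ge(1+\xi)Q.
\]
Negating $\xi$ and $\eta$ exchanges the two claims, so assume $\xi\ge0$. They then follow respectively from
\begin{gather*}
 J_\xi(\eta)\ge J_\xi(T)=1-\xi+\xi^2\Big(\frac{1+\xi}T-2\Big)\ge1-\xi,\\
 \frac{J_\xi(\eta)}{1+\xi}-Q=\frac1T\Big(\xi-\frac{T+\eta}2\Big)^2\ge0 .
\end{gather*}
Now $(1\pm\xi)\cosh x=e^{\pm x}$. Using the first claim at $x$ and the second at $x'$ gives
\[
 E_x(y)E_{x'}(y)\ge e^{x'-x}\,\frac{(1+T)PQ}{1-\eta^2}\,.
\]
Finally $PQ\ge P+Q-1=1-T+(T^2-\eta^2)/(2T)$, whence $(1+T)PQ\ge1-\eta^2$. So (\ref{eCert}) holds and $C(\Vep)\le c$.

\emph{Lower bound.} The observer must say whether $x$ is the centre or an endpoint, and loses $1$ if she is wrong. Her unnormalised prior has mass $\cosh r$ at $0$ and mass $\frac12$ at each endpoint.

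At the Laplace output $y$, the guess ``centre'' costs $\frac12e^{-r}\cosh y$ and the guess ``endpoint'' costs $\frac12e^{-|y|}\cosh r$. The first is never larger, so her loss under $L$ is $1$.

Choose $\tau\in[0,r]$ with $e^{2\tau}=e^r\cosh r$. The private mechanism that says ``endpoint'' with probability $F(|x|-\tau)$ has loss at most
\[
 \tfrac12e^{-\tau}\cosh r+\tfrac12e^{\tau-r}=\sqrt{e^{-r}\cosh r}=1/c .
\]
Hence $C(\Vep)=c$.

\subsection{The ratio for large $\Vep$}
For $n\ge3$ put $\vartheta:=\uppi/(n+1)$, $c_n:=2\cos\vartheta$ and $v_i:=\sin i\vartheta$. Then $v_0=v_{n+1}=0$, and $v_{i-1}+v_{i+1}=c_nv_i$ for $1\le i\le n$. In particular $v_{i\pm1}\le2v_i$.

\emph{Upper bound.} We show that
\begin{equation}\label{eUp}
 C(\Vep)\le c_n\quad\text{whenever}\quad\Vep\le2n\ln\frac{n+1}{2\uppi}\,.
\end{equation}
Let $d_i:=2\ln(v_i/v_1)$, so that $d_1=d_n=0$. Since $\prod_{i=1}^nv_i=(n+1)2^{-n}$ and $v_1\le\vartheta$, the hypothesis gives $\sum_id_i\ge\Vep$. So $\XX$ can be partitioned into consecutive intervals $I_1,\dots,I_n$, where $I_1=\{-r\}$, $I_n=\{r\}$ and $I_i$ has length at most $d_i$. For $x\in I_i$ define
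\[
 E_x(y):=a_ie^{y-x}+b_ie^{x-y},
\]
where $a_i:=v_{i+1}/v_i$ and $b_i:=v_{i-1}/v_i$. Then $E_x(x)=c_n$. We check (\ref{eCert}) for $x\in I_i$ and $x'\in I_j$.

Suppose $i<j$. The sequence $a_i=\cos\vartheta+\sin\vartheta\cot i\vartheta$ decreases, so $a_ib_j\ge a_{j-1}b_j=1$. The single term $a_ib_je^{x'-x}$ of the product is therefore enough.

If $i=j\in\{1,n\}$, then $x=x'$ and $E_x\ge c_n\ge1$ on $\XX$.

If $1<i=j<n$, put $t:=e^{-d_i}$. Then $t\le c_n^{-2}\le\frac12$ and $a_ib_i=1-t$. With $d:=x'-x\le d_i$, the inequality of arithmetic and geometric means gives
\begin{align*}
 E_x(y)E_{x'}(y)&\ge a_ib_i\,(e^d+2+e^{-d})\\
 &\ge e^d(1-t)(1+t)^2\ \ge\ e^d .
\end{align*}
This proves (\ref{eUp}), and with it $C(\Vep)<2$ for all $\Vep$.

\emph{Lower bound.} Suppose $d\ge\ln4$ and $(n-1)d\le\Vep$. Take points $x_1<\dots<x_n$ of $\XX$ at spacing $d$, with prior masses $v_i^2$. The observer guesses the parity of $i$, and loses $1$ if she is wrong. A 1-Lipschitz $\psi$ with $\psi(x_i)=(-1)^id/2$ gives a private mechanism with loss at most $B:=\frac12e^{-d/2}\sum_iv_i^2$.

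For the Laplace mechanism put $k_i(y):=\frac12v_i^2e^{-|x_i-y|}$ and $m_i:=\min(k_i,k_{i+1})$, with $m_0=m_n=0$. For $y\ge x_i$ we have $m_{i-1}\le4e^{-d}k_i$, and for $y\le x_i$ we have $m_i\le4e^{-d}k_i$. Hence $m_{i-1}+m_i\le(1+4e^{-d})k_i$ everywhere. Summing over either parity gives
\[
 (1+4e^{-d})\min\Big(\sum_{i\text{ even}}k_i,\sum_{i\text{ odd}}k_i\Big)\ge\sum_{i=1}^{n-1}m_i .
\]
The point $z_i:=x_i+d/2+\ln(v_i/v_{i+1})$ lies in $[x_i,x_{i+1}]$, and the triangle inequality gives
\[
 m_i(y)\ge v_iv_{i+1}e^{-d/2}\cdot\tfrac12e^{-|z_i-y|}.
\]
So $\sum_i\int m_i\,d\omega\ge e^{-d/2}\sum_iv_iv_{i+1}=c_nB$, and therefore
\begin{equation}\label{eLow}
 C(\Vep)\ge c_n/(1+4e^{-d}).
\end{equation}

In (\ref{eUp}) take the least admissible $n$. In (\ref{eLow}) take $d:=2\ln\Vep$ and the greatest admissible $n$. Both choices have $n\sim\Vep/(2\ln\Vep)$. Since $2-c_n\sim\uppi^2/n^2$ and $e^{-d}=\Vep^{-2}$, the two bounds agree to the stated order. This completes the proof of \Thm{tRatio}.

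\section{Related work}
Universal optimality was introduced by Ghosh et al.\ \cite{GRS} and extended to minimax observers by Gupte and Sundararajan \cite{GS}. Our starting point is the continuous theorem of Fernandes et al.\ \cite{FMM}, from which we take the plan of approaching the Laplace mechanism through Geometric mechanisms on finer grids. Their comparison of the two mechanisms is additive, and that is where the Lipschitz condition enters.

The closest later result is that of Schmutte and Yoder \cite{SY}. For counts, they prove the Geometric mechanism optimal among oblivious mechanisms when payoffs are supermodular, single-crossing or, most generally, ordered by interval dominance \cite{QS}. Their work continues Lehmann's comparison of experiments \cite{Lehmann}. The positive half of \Cor{cSC} is a continuous counterpart of their single-crossing case, with a definition that needs no order on guesses, as in Kartik et al.\ \cite{KLR}. Their supermodularity relates guesses to query results, whereas ours concerns $Y$ as a function of the belief. To our knowledge condition (\ref{eT}), its necessity and the optimality statements of \Cor{cEnt} are new.

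Brenner and Nissim \cite{BN} showed that universally optimal mechanisms do not exist for sums or histograms, and they suggested studying approximate optimality. Fernandes et al.\ \cite{FMPD} studied general metrics. They found non-trivial loss functions that admit optimal mechanisms, extended the impossibility results, and proposed capacities as weaker benchmarks. Zhang \cite{Zhang} obtained exact competitive ratios for a single locally private release, with utility measured by value of information rather than by expected loss.

Wang et al.\ \cite{Wang} and Koufogiannis et al.\ \cite{KHP} proved optimality of Laplace noise for entropy and for mean squared error, in settings without a prior. By contrast, \Cor{cEnt} concerns posterior entropies under an arbitrary prior. The representation of entropies by loss functions is standard in Quantitative Information Flow \cite{QIF}.

Several of our tools are borrowed. The reduction to extreme private columns appears in \cite{KOV,SY}. The induction in \Lem{lGeo} adapts Edmonds' greedy argument for submodular set functions \cite{Edmonds}. The change of variable in \Lem{lPot} is standard for one-dimensional diffusions \cite{DK}, and potentials are the continuous form of the columns derivable from the Geometric mechanism, which were characterised in \cite{GS}.

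\section{Conclusion}
Universal optimality of the Laplace mechanism requires neither continuity of the loss function nor an order on the guesses. The inequality (\ref{eT}) is enough, and it cannot be weakened when the guesses are finite in number or the query may be transformed monotonically.

Two questions are not settled here. For infinite $\WW$ we have not characterised optimality for the untransformed query alone, except for the quadratic losses of \Cor{cQuad}. And for $\Vep>\ln3$ we have bounds on $C(\Vep)$ that agree asymptotically, but not its exact value.

\end{document}
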